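# PEAK: Oracle rates without exhaustive search in sparse nonparametric regression with pinned covariates and ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression function of integer smoothness $\alpha$ that depends on an unknown set of $r$ out of $d$ covariates. We show that the oracle rate $n^{-2\alpha/(2\alpha+r)}$ can be attained uniformly, without a search over $d^r$ subsets, under three conditions. Each covariate has a conditional density, given the others, that is bounded above and below on $[0,1]$. Each relevant covariate is *pinned*, a shape condition that allows pure interactions of any order. The errors are sub-exponential and independent of the covariates, and their characteristic function decays no faster than $|\omega|^{-\beta}$. Neither the design nor the error law need be known. For fixed $r$ and $d$ polynomial in $n$, the cost is $nd^t$ up to logarithms, where $t=\max\{1,\lfloor2\alpha(\beta-1)\rfloor\}$. This exponent is free of $r$, and it equals one for exponential errors. In the statistical query model, Gaussian errors force an exponent of order $r$, and the order $\alpha\beta$ cannot be improved uniformly in $r$. For Lipschitz functions with pinned covariates and a known error law, we also let $r$ grow. Selection at cost $O(nd)$ is then possible for $r\le c\sqrt{\log n}$, while statistical query procedures have superpolynomial cost when $d\ge n$ and $C\sqrt{\log n}\le r\le\log n$.

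*Key words and phrases.* Deconvolution, dependent covariates, marginal testing, oracle rate, statistical queries, structure discovery.

## 1. Introduction

Sparsity removes the statistical difficulty of having many covariates. If a smooth regression function depends on only $r$ of them, it can be estimated at the $r$-dimensional rate of Stone (1982), up to a term of order $\log d/n$ (Yang and Tokdar (2015)). Variable selection remains possible until $r$ is of order $\log n$ (Comminges and Dalalyan (2012)). The procedures behind these results range over all small subsets of the covariates, and there are about $d^r$ of these.

Faster methods look at the covariates one at a time. Examples are the RODEO of Lafferty and Wasserman (2008) and the GRID of Giordano, Lahiri and Parrella (2020). The GRID selects variables, separates linear from nonlinear effects and finds interactions of any order with $O(d+r^2)$ tests. Its guarantees require a design close to uniform and lower bounds on the marginal parameters being tested. Other fast methods assume heredity (Hao and Zhang (2014)), marginal correlation between squares (Fan et al. (2016)), a polynomial model with independent covariates (Andoni et al. (2014)), convexity together with a boundary condition on the design (Xu, Chen and Lafferty (2016)), or a randomly perturbed design (Kalai, Samorodnitsky and Teng (2009)).

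Some restriction is unavoidable. Under the uniform design, $\cos\{2\pi(X_1+\cdots+X_r)\}$ is independent of any $r-1$ covariates, which leads to statistical query lower bounds of order $d^r$ (Joshi, Misiakiewicz and Srebro (2024)). The question raised by the GRID is whether its cost and its oracle rate can hold *uniformly* over a nonparametric class with pure interactions, for unknown dependent designs and with no condition on signal strength. We find that the answer depends on the smoothness of the error distribution.

We observe $n$ independent copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad X\in[0,1]^d,\tag{1.1}$$
and $\varepsilon$ is independent of $X$. The conditional density of each covariate given the others is bounded above and below, and is otherwise unknown. Roughly, a covariate is *pinned* if the other covariates may change the sign, size and shape of its effect, but can move the location of its maximum only among finitely many points (Definition 1). Every linear covariate is pinned, whatever the order of its interactions.

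For smooth $m$ with pinned covariates and $n\le d\le n^a$, the findings are as follows.

(a) Let $r$ be fixed, and let the errors be sub-exponential and ordinary smooth of order $\beta$. Then a new method, called the PEAK, attains the oracle rate at cost $nd^t$ up to logarithms, where $t=\max\{1,\lfloor2\alpha(\beta-1)\rfloor\}$. The error law need not be known (Theorem 1).

(b) Under the same conditions, it identifies the relevant covariates, the nonlinear covariates and the interacting pairs, provided their effects exceed the oracle error by a logarithmic factor (Corollary 1).

(c) With Gaussian errors and large fixed $r$, a statistical query procedure needs $d^{\Omega(r)}$ queries to attain the oracle rate. With gamma errors of large integer shape $\beta$, an exponent that is valid for all $r$ must be at least of order $\alpha\beta$ (Theorem 2).

(d) For Lipschitz $m$ and a known ordinary smooth error law, selection at linear cost is possible up to $r\asymp\sqrt{\log n}$. This order is sharp for statistical query procedures (Theorem 3).

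Thus Laplace and Gaussian errors give the same minimax rate but very different costs of attaining it. The distinction between ordinary smooth and supersmooth errors is classical in deconvolution (Fan (1991)). To our knowledge, its role in the computational cost of ordinary regression is new.

Several ingredients have precedents. Extreme responses are used to find relevant variables by Kocaoglu et al. (2014) for uniform binary covariates, and by Chen and Meka (2020) for Gaussian covariates. Our estimating functions use deconvolution kernels (Stefanski and Carroll (1990)). The lower bounds follow the moment matching strategy of Diakonikolas, Kane and Stewart (2017) and Diakonikolas, Kane and Sun (2022). They also use the standard link between linear codes and limited independence (Alon, Babai and Itai (1986)).

Section 2 gives the background and the main idea, and Section 3 describes the method. Section 4 states the results for fixed $r$, and Section 5 treats growing $r$. All proofs are in Section 6.

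## 2. Background and motivation

Let $R$ be the set of covariates on which $m$ depends. For a set $S$ of covariates, put
$$\Delta(S)=\sup\{|m(x)-m(x')|:x_S=x'_S\}.$$
This measures the effect of the covariates omitted from $S$. We write $\|\cdot\|_X$ and $\|\cdot\|_2$ for the $L^2$ norms under the design and under Lebesgue measure, $|Q|$ for the volume of a cube $Q$, and $\operatorname{osc}f=\max f-\min f$. A function is *multi-affine* if it is affine in each coordinate.

### 2.1. Deconvolution

Let $\varphi(\omega)=Ee^{i\omega\varepsilon}$. We call the errors *ordinary smooth of order* $\beta\ge1$ if
$$|\varphi(\omega)|\ge c_0(1+|\omega|)^{-\beta}\quad\text{for all }\omega.\tag{2.1}$$
This holds with $\beta=1$ for exponential errors and for $\varepsilon=0$, with $\beta=2$ for Laplace errors, and for gamma errors of shape $\beta$.

Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, equal to one on $[-3/8,3/8]$ and to zero outside $[-1/2,1/2]$. Let $\hat\psi(\omega)=\int e^{-i\omega u}\psi(u)\,du$. For a level $y_0$ and a width $0<\delta\le1$, define
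$$\Psi(y)=\frac1{2\pi}\int e^{i\omega(y-y_0)/\delta}\,\frac{\hat\psi(\omega)}{\varphi(\omega/\delta)}\,d\omega.$$
Fourier inversion, (2.1) and Plancherel's identity give
$$E\Psi(u+\varepsilon)=\psi\Big(\frac{u-y_0}{\delta}\Big),\qquad\|\Psi\|_\infty\le C\delta^{-\beta},\qquad\int\Psi^2\le C\delta^{1-2\beta},\tag{2.2}$$
where $C$ depends only on $c_0$ and $\beta$. So we can weight observations by the unobserved value $m(X)$, at a price polynomial in the resolution.

### 2.2. Statistical queries

A statistical query (SQ) procedure chooses functions $\Gamma(x,y)\in[-1,1]$, adaptively and possibly at random (Kearns (1998)). For each, it receives an arbitrary number within a given tolerance of $E\Gamma(X,Y)$. This models procedures that use the data through averages. Our lower bounds allow the tolerance $1/n$, which is finer than the usual sampling error $n^{-1/2}$.

### 2.3. Pinned covariates and the main idea

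A *section* of $m$ in direction $j$ is the function of $x_j$ obtained by fixing all the other coordinates.

**Definition 1.** Let $\Lambda\ge3$. Covariate $j$ is *pinned* if there is a nonempty set $D_j\subset[0,1]$ of at most $\Lambda$ points such that every section $s$ in direction $j$ satisfies, for all $u,u'\in[0,1]$,
$$|s(u)-s(u')|\le\Lambda\operatorname{osc}(s)\,|u-u'|,\qquad\max s-s(u)\ge\operatorname{osc}(s)\Big\{\frac{\operatorname{dist}(u,D_j)}{\Lambda}\Big\}^{\Lambda}.\tag{2.3}$$

The sets $D_j$ are unknown. The condition holds with $D_j=\{0,1\}$ if each section is either constant or monotone with slopes that vary by a factor of at most $\Lambda$. The direction of monotonicity may depend on the other covariates.

For suitable $\Lambda$, the condition also holds for every covariate of
$$G\big(F(g_1(x_1),\ldots,g_r(x_r))\big),$$
where $F$ is multi-affine, the $g_j$ are analytic on $[0,1]$ and $G$ is bi-Lipschitz. For nonconstant $g_j$, take $D_j$ to be its set of maximizers and minimizers. All the regression functions in the examples of Giordano, Lahiri and Parrella (2020) have pinned covariates. The cosine of Section 1 does not, because its maximizers slide continuously.

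Suppose that a set $S$ has been selected, and hold $X_S$ nearly fixed. Consider the observations at which $m(X)$ is very close to its largest remaining value. Among them, some omitted pinned covariate $j$ must pile up near $D_j$. An irrelevant covariate cannot pile up, because its conditional density given all the others is bounded. A histogram of each covariate therefore separates relevance from correlation.

If the omitted effect has size $\tau$, these observations form a layer whose thickness is of order $\tau$. By (2.2), seeing the layer through the noise costs a power of $1/\tau$ that does not depend on $r$. On the other hand, we localize in only $|S|$ dimensions, while the oracle localizes in $r$. When enough covariates are still omitted, the saving in dimension pays for the deconvolution. The last few covariates are found by direct search.

## 3. The PEAK method

### 3.1. Construction of the estimating functions

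Let $\kappa$ be the bound on the conditional densities in Assumption A1 below. Set
$$\lambda=\lceil12\kappa\Lambda\rceil,\qquad\eta=2^{-\lambda r},\qquad w=(2^\lambda\Lambda)^{-\Lambda r},\qquad\gamma=\eta\Big(\frac{w}{16r\Lambda\kappa}\Big)^r.\tag{3.1}$$
Partition $[0,1]$ into intervals $I$ of length $\eta$. For an integer $l$, put $\psi_l(u)=\psi(u/w-l/8)$.

Take a set $S$, a scale $\tau>0$ and a bounded function $g$ of $x_S$, and write $e=m-g$. For $j\notin S$ and a cube $Q\subset[0,1]^S$, define
$$\theta^{\,l}_{jIQ}=|Q|^{-1}E\big[\psi_l(e(X)/\tau)\,1(X_S\in Q)\{1(X_j\in I)-\kappa\eta\}\big].\tag{3.2}$$
When $S$ is empty, there is one cube, of volume one. Let $R_0$ denote the set of relevant covariates that are not pinned.

**Proposition 1.** *Suppose that Assumptions A1 and A2 of Section 4 hold and that $R_0\subset S\subset R$.*

(a) *If $j\notin R$, then $\theta^{\,l}_{jIQ}\le0$ for all $l,I,Q$.*

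(b) *Let $\tau\le\Delta(S)\le2\tau$. Partition $[0,1]^S$ into cubes, and suppose that $e$ changes by at most $w\tau/8$ when $x_S$ moves within a cube and the other coordinates are fixed. Then $\theta^{\,l}_{jIQ}\ge\gamma$ for some $j\in R\setminus S$, some $I$ and $Q$, and some $|l|\le1+8\|e\|_\infty/(w\tau)$.*

The marginal signal is thus a conclusion here, and its size $\gamma$ does not shrink with $\tau$. We estimate (3.2) by the sample average $\hat\theta_{jIQ}$ of
$$|Q|^{-1}\,\Psi\{Y-g(X_S)\}\,1(X_S\in Q)\{1(X_j\in I)-\kappa\eta\}.\tag{3.3}$$

The next two lemmas supply $g$ and $\Psi$. They hold under A1, A2 and A4. In Sections 3 and 4, constants may depend on $r$, on the integer $t$ below and on the constants in the assumptions, but not on $n$, $d$ or $\tau$.

For $\tau\le1$, partition $[0,1]^S$ into cubes of side $h=1/\lceil\tau^{-1/\alpha}\rceil$. Let $\hat g$ be the least squares fit of $Y$ on $X_S$ by a polynomial of degree less than $\alpha$ on each cube, computed from $\lfloor n/4\rfloor$ observations.

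**Lemma 1.** *There is a constant $B$ with the following property. If $S\subset R$ and $\Delta(S)\le2\tau$, then, with probability at least $1-C\tau^{-|S|/\alpha}\exp(-cn\tau^{2+|S|/\alpha})$, the function $e=m-\hat g$ is bounded by $B\tau$ and, on each cube, is $(B\tau/h)$-Lipschitz in $x_S$ for the maximum norm.*

Put $\nu=2\beta$. If the error law is known and has a bounded density, we may instead put $\nu=\max(2,2\beta-1)$, and constants then depend on that bound as well. In both cases $\nu\ge\max(2,\beta)$.

**Lemma 2.** *For each $\tau\le1$ one can construct a list $\mathcal L_\tau$ of at most $C\log^C(3/\tau)$ functions $\Psi$, each satisfying*
$$\|\Psi\|_\infty\le C\tau^{-\beta},\qquad\sup_uE\Psi(u+\varepsilon)^2\le C\tau^{-\nu},$$
*such that, for every $|l|\le1+8B/w$, some member satisfies*
$$\sup_{|u|\le B\tau}|E\Psi(u+\varepsilon)-\psi_l(u/\tau)|\le\gamma/(8\kappa^r).\tag{3.4}$$
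*For $\nu=2\beta$, the list does not depend on the error law.*

### 3.2. The algorithm

The inputs are the constants in A1–A4 and an integer $t\ge1$. Split the sample into four parts of size $\lfloor n/4\rfloor$.

*Step 1 (screening).* Grow a forest whose roots are all sets of at most $k$ covariates, where $k$ is the bound on $|R_0|$ in A3. Expand each node $S$ with $|S|\le r-t-1$ as follows, for every $\tau\in\{1,1/2,1/4,\ldots\}$ with $n\tau^{2+|S|/\alpha}\ge1$.

- Compute $\hat g$ from the first part of the sample, and subdivide its cubes into cubes $Q$ of side $h/\lceil8B/w\rceil$.
- For every $\Psi\in\mathcal L_\tau$, compute $\hat\theta_{jIQ}$ from the second part, with $g=\hat g$. Add the child $S\cup\{j\}$, where $j\notin S$ maximizes $\max_{I,Q}\hat\theta_{jIQ}$.

*Step 2 (fitting).* A *candidate* is a set $U=S\cup T$, where $S$ is a node, $|T|\le t$ and $|U|\le r$. For each candidate, use the third part to fit $Y$ on $X_U$ by least squares, with polynomials of degree less than $\alpha$ on cubes of side $1/\lceil n^{1/(2\alpha+r)}\rceil$. Truncate the fit to $[-1,1]$.

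*Step 3 (validation).* Let $\hat m$ be the fit with the smallest squared error on the fourth part.

## 4. Theoretical properties of the PEAK

### 4.1. Assumptions

- **A1.** $X$ has a density on $[0,1]^d$. The conditional density of each $X_j$ given the other covariates lies in $[1/\kappa,\kappa]$.
- **A2.** $|R|\le r$, and $\alpha\ge1$ is an integer. The function $m$ and its partial derivatives of order less than $\alpha$ are bounded by one and are 1-Lipschitz in each coordinate.
- **A3.** All but at most $k\le r$ of the relevant covariates are pinned, with constant $\Lambda$.
- **A4.** $E\varepsilon=0$, $E\exp(|\varepsilon|/\sigma)\le2$, and (2.1) holds.

Assumption A1 requires no smoothness of the design density. It allows Markov random fields with bounded degree and bounded potentials, as well as arbitrary mixtures of product densities whose factors lie in $[1/\kappa,\kappa]$. It implies that any $q$ covariates have a joint density in $[\kappa^{-q},\kappa^q]$. The bound one in A2 is a normalization. The main case of A3 is $k=0$.

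### 4.2. The oracle rate and structure discovery

We count arithmetic operations, roundings and evaluations of a function $\Psi$ at unit cost.

**Theorem 1.** *Suppose that A1–A4 hold with $r$ fixed, and let $n\ge4$. The PEAK uses at most $Cnd^{k+t}\log^Cn$ operations, and $E\|\hat m-m\|_X^2\le C\rho_n^2$, where*
$$\rho_n^2=n^{-\frac{2\alpha}{2\alpha+r}}+\frac{\log(nd)}n+\Big\{\frac{\log(nd)}n\Big\}^{\frac{2\alpha}{\alpha\nu+r-t-1}},\tag{4.1}$$
*and the last term is omitted if $t\ge r$. In particular, if $d\le n^a$ for a fixed $a$ and*
$$t=\max\{1,\lfloor\alpha(\nu-2)\rfloor\},\tag{4.2}$$
*then the risk is $O(n^{-2\alpha/(2\alpha+r)})$, uniformly over the models satisfying the assumptions.*

**Remark 4.1 (Linear cost).** Let $k=0$. If $\beta=1$, as for centered exponential errors, then $t=1$ for every $\alpha$ and $r$, even when the error law is unknown. For known Laplace errors, $\nu=3$. The choice $t=1$ then gives the rate $n^{-2/(2+r)}$ for $\alpha=1$, and the rate $(\log n/n)^{4/(4+r)}$ for $\alpha=2$.

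**Remark 4.2 (Optimality of the rate).** If the errors have finite Fisher information for location, as Laplace errors do, the oracle rate is minimax even when $k=0$ and $R$ is known. To see this, add $(2r)^{-1}\sum_{j\le r}x_j$ to the small bumps in the usual lower bound construction. Their mutual distances do not change. All slopes then lie in $[1/(4r),3/(4r)]$, so all covariates are pinned. For irregular errors such as the exponential, faster rates may be possible.

For structure discovery, consider three kinds of closed subspaces $\mathcal V$ of $L^2([0,1]^d)$:

- the functions that are free of $x_j$;
- the functions that are affine in $x_j$;
- the sums of a function free of $x_i$ and a function free of $x_j$.

The statement $m\notin\mathcal V$ means, respectively, that $j$ is relevant, that $j$ is nonlinear, or that $i$ and $j$ interact. We declare $m\notin\mathcal V$ when the $\|\cdot\|_2$ distance from $\hat m$ to $\mathcal V$ exceeds $\rho_n\log n$. Only the at most $r$ covariates in $\hat m$ need to be examined.

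**Corollary 1.** *Under the conditions of Theorem 1, suppose that the distance from $m$ to each such $\mathcal V$ is either zero or greater than $2\rho_n\log n$. Then all these decisions are correct with probability at least $1-C/\log^2n$.*

### 4.3. The role of the error distribution

The next result applies to the simplest pinned functions, and to every $\kappa>1$.

**Theorem 2.** *For each $\kappa>1$ there are $c>0$ and $r_0$, depending only on $\kappa$, with the following property. Fix $\alpha$, $r\ge r_0$ and an integer $1\le p\le e^{cr}$. Suppose that the error density has $p$ integrable weak derivatives. Then there is $c'>0$ such that, for all $n$ and all $d\ge1/c'$, every SQ procedure with tolerance $1/n$ and at most $c'd^{cr}/n^2$ queries has*
$$E\|\hat m-m\|_X^2\ge c'n^{-2/p}$$
*for some design satisfying A1, some multi-affine $m$ satisfying A2, and some valid answers.*

Enlarge $r_0$ so that $r+3\le e^{cr}$, take $p=\lfloor r/\alpha\rfloor+3$, and let $n\le d\le n^a$. Since $p>2+r/\alpha$, the rate $n^{-2/p}$ is polynomially slower than the oracle rate. There are two consequences.

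First, Gaussian errors satisfy the hypothesis for every $r\ge r_0$. Attaining the oracle rate therefore takes at least $c'd^{cr-2}$ queries.

Second, centered gamma errors of integer shape $\beta$ satisfy A4 and have $\beta-1$ integrable weak derivatives. The hypothesis then holds at $r=\alpha(\beta-4)$, provided this is at least $r_0$. An SQ exponent valid for all $r$ is thus at least $c\alpha(\beta-4)-2$. For comparison, (4.2) is at most $2\alpha(\beta-1)$.

## 5. An extension to a growing number of relevant covariates

In this section the constants do not depend on $r$. Call a set $\hat S$ a *$\tau$-selection* if $\hat S\subset R$ and $\Delta(\hat S)\le\tau$. Such a set contains no irrelevant covariate, and it contains every covariate that can change $m$ by more than $\tau$.

**Theorem 3.** *Consider the models satisfying A1–A3 with $\alpha=1$, $k=0$ and $\kappa>1$.*

(a) *Suppose that the error law is known and satisfies (2.1). For $\tau,\delta\in(0,1/2)$, a $\tau$-selection can be found with probability at least $1-\delta$ from $H$ observations in $Hd$ operations, where*
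$$H=\big\lceil(2^r/\tau)^{Cr}\log(d/\delta)\big\rceil$$
*and $C$ depends only on $\kappa,\Lambda,\beta,c_0$. In particular, for fixed $\tau$ and $d\le n^a$, there is $c_1>0$ such that $n$ observations and $O(nd)$ operations suffice, with probability tending to one, whenever $r\le c_1\sqrt{\log n}$.*

(b) *Let the error law be arbitrary. There are $c_2,C_2>0$, depending only on $\kappa$, such that the following holds for fixed $a$ and large $n$. If $n\le d\le n^a$ and $C_2\sqrt{\log n}\le r\le\log n$, then every SQ procedure with tolerance $1/n$ and at most $d^{c_2r}$ queries fails to return a $1/4$-selection with probability at least $1/2$, for some such model and some valid answers.*

The threshold balances two lengths. The layer in which covariates pile up can be as thin as $e^{-cr}$, while a Lipschitz function of $r$ variables cannot be resolved below $n^{-C/r}$. The unresolved part of $m$ can imitate Gaussian noise, and it covers the layer once $r^2$ exceeds a multiple of $\log n$.

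**Remark 5.1 (Scope).** Our assumptions and those of the GRID are not nested. The GRID allows $r$ to be a power of $n$ under its conditions on marginal signals and on the design. Part (b) shows that SQ procedures cannot do this under A1–A3 alone. Our lower bounds concern SQ procedures only. The constants in the upper bounds, including the power of the logarithm in Theorem 1, are very large, and we make no claim about performance at practical sample sizes.

## 6. Proofs

### 6.1. Proof of Proposition 1

The weight $W=\psi_l(e(X)/\tau)1(X_S\in Q)$ is a nonnegative function of $X_R$. For $j\notin R$, A1 gives $P(X_j\in I\mid X_R)\le\kappa\eta$. This proves (a).

For (b), put $J=R\setminus S$ and write $e=e(z,x)$, with $z\in[0,1]^S$ and $x\in[0,1]^J$. Since $m$ is continuous, there is $z^*$ such that $f=e(z^*,\cdot)$ has oscillation $\Delta=\Delta(S)$. Let $y^*=\max f$, and let $Q$ be the cube containing $z^*$. Write $d_j(u)=\operatorname{dist}(u,D_j)$.

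*Step 1: the geometry of the top layer.* The function $G=y^*-f$ is nonnegative. Put $\xi_j=\{d_j(x_j)/\Lambda\}^\Lambda\le1$. Taking extrema along the line through $x$ in direction $j$, (2.3) gives
$$G(x)\ge\min G+\xi_j\operatorname{osc}G\ge\xi_j\max G.$$
Move the coordinates of $x$, one at a time, to those of a global maximizer of $G$. This yields $G(x)\ge\Delta\prod_{j\in J}\xi_j$. By (3.1),
$$f(x)\ge y^*-w\Delta\quad\Longrightarrow\quad\prod_{j\in J}d_j(x_j)\le2^{-\lambda r}.\tag{6.1}$$

*Step 2: the choice of level.* Let $l$ be an integer nearest to $8y^*/(w\tau)$. If $W>0$, then $e\ge y^*-9w\tau/16$. Hence $f(X_J)\ge y^*-11w\tau/16$, and (6.1) applies.

Conversely, $W=1$ whenever $X_S\in Q$ and $f(X_J)\ge y^*-w\tau/8$. By (2.3), $f$ is $2\Lambda\tau$-Lipschitz in each coordinate. So the last inequality holds on a cube of side $w/(16r\Lambda)$ that contains a maximizer of $f$. Therefore
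$$EW\ge\kappa^{-r}|Q|\{w/(16r\Lambda)\}^r=|Q|\gamma/\eta.\tag{6.2}$$

*Step 3: some covariate piles up.* Let $\mu$ be the probability measure $W\,dP/EW$, and put
$$b_j=\min\{\log_2(1/d_j(X_j)),\ \lambda r\}\ge0.$$
By (6.1), $\sum_{j\in J}b_j\ge\lambda r$ holds $\mu$-almost surely. So $E_\mu b_j\ge\lambda$ for some $j\in J$.

Suppose that $\mu(X_j\in I)\le2\kappa\eta$ for every $I$. For $0\le u\le\lambda r$, the set $\{d_j\le2^{-u}\}$ is covered by intervals $I$ of total length at most $4\Lambda2^{-u}$. It follows that
$$E_\mu b_j\le\int_0^\infty8\kappa\Lambda2^{-u}\,du<12\kappa\Lambda\le\lambda,$$
which is a contradiction. Thus $\mu(X_j\in I)>2\kappa\eta$ for some $I$. By (6.2), $\theta^{\,l}_{jIQ}\ge\kappa\eta\,EW/|Q|\ge\gamma$. ∎

### 6.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a cube of side $h$, and write $m=m(z,x)$ as above. Let $T_x$ be the Taylor polynomial of $m(\cdot,x)$ of degree $\alpha-1$ at the center of the cube. By A2, the remainder $m(\cdot,x)-T_x$ is bounded by $C\tau$ and is $(C\tau/h)$-Lipschitz on the cube. Since $\Delta(S)\le2\tau$, we also have $|m(z,x)-T_0(z)|\le C\tau$ there, for every $x$.

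Let $\phi$ be the vector of monomials of degree less than $\alpha$ in the coordinates rescaled to the unit cube, set to zero outside the given cube. Let $A$ and $v$ be the sample averages of $h^{-|S|}\phi\phi^T$ and $h^{-|S|}\phi\varepsilon$. By A1, the eigenvalues of $EA$ are bounded above and below by positive constants. By Bernstein's inequality,
$$\tfrac12EA\preceq A\preceq2EA,\qquad|v|\le\tau,\tag{6.3}$$
except with probability $C\exp(-cnh^{|S|}\tau^2)$.

The coefficient vector of $\hat g-T_0$ is $A^{-1}(v+v')$, where $v'$ is the sample average of $h^{-|S|}\phi\,(m-T_0)$. Since $\phi$ includes the constant monomial, (6.3) gives $|v'|\le C\tau$. Hence $|\hat g-T_0|\le C\tau$ on the cube.

For every $x$, the polynomial $T_x-\hat g$ is therefore bounded by $C\tau$ on the cube. By equivalence of norms on polynomials, it is $(C\tau/h)$-Lipschitz there. Add the Taylor remainder and take a union bound over the $h^{-|S|}$ cubes. ∎

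*Proof of Lemma 2.* If the law is known and has a bounded density, use (2.2) with $\delta=w\tau$ and $y_0=lw\tau/8$, once for each $l$.

Otherwise, put $\delta_0=\gamma/(8\kappa^r)$. For each of the boundedly many $l$, choose a trigonometric polynomial $\sum_{|v|\le V}a_ve^{ivu/B}$ within $\delta_0/2$ of $\psi_l$ on $[-B,B]$. This choice does not depend on $\tau$.

Put $\omega_v=v/(B\tau)$. By (2.1), each $1/\varphi(\omega_v)$ lies in the annulus $1\le|\xi|\le C\tau^{-\beta}$. This annulus contains a set $\Xi$ of $O(\log(3/\tau))$ points that approximates each of its points with relative error at most $\delta_0/(2+2\sum|a_v|)$. Put in the list all the functions
$$\Psi(y)=\operatorname{Re}\sum_{|v|\le V}a_v\xi_ve^{i\omega_vy},\qquad\xi_v\in\Xi.$$
They are bounded by $C\tau^{-\beta}$, which also gives the bound on the second moment. Finally,
$$E\Psi(u+\varepsilon)=\operatorname{Re}\sum_{|v|\le V}a_v\xi_v\varphi(\omega_v)e^{i\omega_vu},$$
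so (3.4) holds when each $\xi_v$ approximates $1/\varphi(\omega_v)$. ∎

### 6.3. Proofs of Theorem 1 and Corollary 1

*Cost.* Each node has at most $C\log^Cn$ children, and the depth is at most $r$. So there are at most $Cd^k\log^Cn$ nodes. At each scale there are $O(n)$ pairs $(I,Q)$. For a given $\Psi$, all the statistics for one covariate are computed in one pass through the sample. Each node gives $O(d^t)$ candidates, and each candidate is fitted and validated in $O(n)$ operations. This proves the bound on the cost.

*Screening.* If $t\ge r$, then $R$ is a candidate, and we put $\tau_n=0$. Otherwise define $\tau_n$ by
$$n\tau_n^{\nu+(r-t-1)/\alpha}=C_1\log(nd),$$
with $C_1$ large. Call $S$ *open* if $R_0\subset S\subset R$, $|S|\le r-t-1$ and $\Delta(S)\ge2\tau_n$. There are at most $2^r$ open sets, and they are not random.

Fix an open set $S$ and a dyadic $\tau\le1$ with $\tau\le\Delta(S)\le2\tau$. Then $\tau\ge\tau_n$, so
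$$n\tau^{\nu+|S|/\alpha}\ge C_1\log(nd).\tag{6.4}$$
Since $\nu\ge2$, this scale is among those tried, and the conclusion of Lemma 1 holds with probability at least $1-C/n$. Condition on a first part of the sample for which it holds.

Proposition 1(b) now applies and gives a level $|l|\le1+8B/w$. Take $\Psi\in\mathcal L_\tau$ satisfying (3.4) for this $l$. Since $P(X_S\in Q)\le\kappa^r|Q|$ and $\kappa\eta\le1$,
$$|E\hat\theta_{jIQ}-\theta^{\,l}_{jIQ}|\le\gamma/8.$$
Both the supremum and the second moment of (3.3) are at most $C\tau^{-\nu}/|Q|$, and $|Q|\ge c\tau^{|S|/\alpha}$. Bernstein's inequality gives
$$P\big(|\hat\theta_{jIQ}-E\hat\theta_{jIQ}|>\gamma/8\big)\le2\exp(-cn\tau^{\nu+|S|/\alpha}).$$

By (6.4) and a union bound over the $O(nd)$ triples $(j,I,Q)$, all estimates are within $\gamma/4$ of their targets with probability at least $1-C/n$. In that case some relevant covariate scores at least $3\gamma/4$, and every irrelevant covariate scores at most $\gamma/4$. So the child produced by this $\tau$ and $\Psi$ is a subset of $R$.

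With probability at least $1-C/n$, this holds for all open sets. Starting from the root $R_0$, we then reach a node $S$ with $R_0\subset S\subset R$ that is not open. Either $\Delta(S)<2\tau_n$, or $|R\setminus S|\le t$ and $R$ is a candidate. In both cases there is a candidate $U\subset R$ with $\Delta(U)\le2\tau_n$.

*Fitting.* Condition on the first two parts and fix such a $U$. The space used in Step 2 has dimension at most $Cn^{r/(2\alpha+r)}$. It contains a function $g$ with
$$\|m-g\|_\infty\le2\tau_n+Cn^{-\alpha/(2\alpha+r)}.$$
Let $\tilde m_U$ be the fit before truncation. Given the covariates, the expected squared empirical norm of $\tilde m_U-g$ is at most $\|m-g\|_\infty^2+Cn^{-2\alpha/(2\alpha+r)}$.

The matrix bound in (6.3), applied to the cubes of Step 2, fails with probability at most $Cn\exp(-cn^{2\alpha/(2\alpha+r)})$. When it holds, the empirical norm is equivalent to $\|\cdot\|_X$ on this space. Truncation does not increase the loss and bounds it by four. The truncated fit therefore has risk at most $C(\tau_n^2+n^{-2\alpha/(2\alpha+r)})$.

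*Validation.* For a fixed $g$ with $|g|\le1$, the variable
$$(Y-g)^2-(Y-m)^2=(g-m)^2-2\varepsilon(g-m)$$
has mean $\|g-m\|_X^2$. It satisfies Bernstein's moment condition with variance parameter $C\|g-m\|_X^2$ and scale parameter $C$. Its sample average is therefore within $\frac12\|g-m\|_X^2+Cu/n$ of its mean, except with probability $2e^{-u}$.

Take a union bound over the candidates and integrate in $u$. The conditional risk of $\hat m$ is at most three times the smallest loss among the fits, plus $C\log(nd)/n$. This proves (4.1).

Under (4.2), we have $t+1>\alpha(\nu-2)$, that is, $\alpha\nu+r-t-1<2\alpha+r$. Hence the first term of (4.1) dominates when $d\le n^a$. ∎

For Corollary 1, note that $\hat m-m$ depends on at most $2r$ covariates. So $\|\hat m-m\|_2^2\le\kappa^{2r}\|\hat m-m\|_X^2$. By Markov's inequality, $\|\hat m-m\|_2\le\rho_n\log n$ with the stated probability. The distance to a subspace is 1-Lipschitz, and the corollary follows. ∎

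### 6.4. A multi-affine function hidden by its design

For a set $T$ of coordinates, put $Q_T=\prod_{j\in T}(\mathrm{Id}-E_j)$, where $E_j$ averages uniformly over coordinate $j$. The ANOVA component $G_T$ of a function $G$ is obtained by averaging over the coordinates outside $T$ and applying $Q_T$. These components are orthogonal under the uniform law, and they sum to $G$.

**Lemma 3.** *For each $\kappa>1$ there is $c\in(0,1)$ such that, for all large $q$, there exist a density $f$ on $[0,1]^q$ satisfying A1, a multi-affine $F$ with $|F|\le1$, and an integer $N\ge e^{cq}$, for which $\operatorname{Var}_fF=1/2$ and*
$$(fF^l)_T=0\qquad\text{for }0\le l<N,\quad1\le|T|\le cq.\tag{6.5}$$

*Proof.* We work on $[-1,1]^q$, with densities taken relative to the uniform law. Choose $\vartheta\in(0,1)$ with $\{(1+\vartheta)/(1-\vartheta)\}^2\le\kappa$. Put
$$b=\lfloor\vartheta^2q/10^4\rfloor,\qquad N=2^b,\qquad t_0=\lfloor cq\rfloor.$$
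Take $c\le\vartheta/48$ so small that, for large $q$, we have $N\ge e^{cq}$ and $\sum_{i\le2t_0}\binom qi\le N/4$. In particular $2^{t_0}\le N$.

*Step 1: a code.* For $u,v\in\mathbb F_2^b$, let $c_j(u,v)=(-1)^{\langle g_j,u\rangle+\langle g'_j,v\rangle}$, where the vectors $g_j,g'_j\in\mathbb F_2^b$, $j\le q$, are chosen so that:

(i) distinct pairs $(u,v)$ give words that differ in at least $q/4$ places;

(ii) any $2t_0$ of the $g'_j$ are linearly independent.

Such vectors exist. For independent uniform vectors, (i) fails with probability at most $N^2e^{-q/8}$, by Hoeffding's inequality. Property (ii) fails with probability at most $N^{-1}\sum_{i\le2t_0}\binom qi\le1/4$.

Define a law $P_0$ as follows. The pair $(U,V)$ is uniform. Given this pair, the $X_j$ are independent, with densities $1+\vartheta c_j(U,V)x_j$. By (ii), any $2t_0$ coordinates of $X$ are jointly uniform and independent of $U$.

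*Step 2: a decoder.* Let $\mathsf T_l$ be the Chebyshev polynomials. Label the $N$ zeros of $\mathsf T_N$ as $y_u$, $u\in\mathbb F_2^b$. At a vertex $z\in\{-1,1\}^q$, put $F(z)=y_u$, where $(u,v)$ maximizes $\sum_jc_j(u,v)z_j$ and ties are broken by a fixed rule.

Extend $F$ multi-affinely. Then $F(X)=E[F(Z)\mid X]$, where, given $(U,V,X)$, the $Z_j$ are independent signs with means $X_j$.

Condition on $(U,V)$ and on any value of $X_T$, where $|T|\le t_0$. The signs $c_j(U,V)Z_j$ are independent, and those with $j\notin T$ have mean $\vartheta/3$. Another word can be chosen only if these signs have a nonpositive sum over the places where it differs from the true word. By (i), that sum has mean at least $\vartheta q/12-2t_0\ge\vartheta q/24$. Hoeffding's inequality and a union bound give
$$E_0\big[\,|F(X)-y_U|\ \big|\ X_T\big]\le\delta_1:=2N^2e^{-\vartheta^2q/1152}.\tag{6.6}$$

*Step 3: an exact correction.* Put $\epsilon_0=1$, and $\epsilon_l=2$ for $l\ge1$. For $G$ equal to $y_U$ or to $F(X)$, define an operator on bounded measurable functions $\chi(u,x)$ by
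$$(\Pi_G\chi)(u,x)=\sum_{l<N}\sum_{|T|\le t_0}\epsilon_l\,\mathsf T_l(y_u)\,Q_T\big\{E_0[\chi(U,X)\mathsf T_l(G)\mid X_T]\big\}(x_T).$$
Denote the two operators by $\Pi_y$ and $\Pi_F$.

Consider the spaces
$$\mathcal H_{l,T}=\{\mathsf T_l(y_U)g(X_T):g=Q_Tg\},\qquad l<N,\quad|T|\le t_0.$$
They are mutually orthogonal in $L^2(P_0)$. This follows from Step 1 and the discrete orthogonality relation $E_0\mathsf T_l(y_U)\mathsf T_{l'}(y_U)=1(l=l')/\epsilon_l$. The operator $\Pi_y$ is the orthogonal projection onto their sum. Consequently,
$$\Pi_y1=1,\qquad\Pi_y^2=\Pi_y,\qquad\Pi_y\Pi_F=\Pi_F.$$

On $[-1,1]$ we have $|\mathsf T_l|\le1$ and $|\mathsf T_l'|\le N^2$. By (6.6), in the operator norm induced by the supremum norm,
$$\|\Pi_F-\Pi_y\|\le N\cdot N\cdot2\cdot2^{t_0}\cdot N^2\delta_1\le4N^7e^{-\vartheta^2q/1152}\le\vartheta/2$$
for large $q$. So $\chi=(\mathrm{Id}+\Pi_F-\Pi_y)^{-1}1$ exists, and $\|\chi-1\|_\infty\le\vartheta$.

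Applying $\Pi_y$ to the equation defining $\chi$ gives $\Pi_F\chi=1$. By orthogonality, the term $(l,T)=(0,\varnothing)$ of $\Pi_F\chi$ equals one, and all the other terms vanish.

Now put
$$f(x)=N^{-2}\sum_{u,v}\chi(u,x)\prod_{j\le q}\{1+\vartheta c_j(u,v)x_j\}.$$
For $|T|\le t_0$, the vector $X_T$ is uniform under $P_0$, so
$$Q_TE_0[\chi\mathsf T_l(F)\mid X_T]=(f\,\mathsf T_l(F))_T.$$
The terms with $T\ne\varnothing$ therefore give (6.5). Those with $T=\varnothing$ give $\int f=1$, $\int fF=0$ and $\int f(2F^2-1)=0$.

Finally, changing one coordinate changes each summand of $f$ by a factor of at most $\{(1+\vartheta)/(1-\vartheta)\}^2\le\kappa$. This gives A1. ∎

Take $q$ disjoint groups of $D=\lfloor d/(2q)\rfloor\ge1$ covariates. Let $\pi$ pick one covariate from each group, uniformly and independently. Under $P_\pi$, let $X_\pi$ have density $f$, and let the other covariates be independent and uniform. This design satisfies A1. Let $Y=\zeta F(X_\pi)+\varepsilon$, where $\zeta>0$ and $\varepsilon$ has a density $f_\varepsilon$. Put $A_p=\int|f_\varepsilon^{(p)}|$.

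**Lemma 4.** *Let $1\le p\le N$, and suppose that $f_\varepsilon$ has $p$ integrable weak derivatives. For every query $\Gamma$ there is a number $v(\Gamma)$, not depending on $\pi$, such that*
$$|E_\pi\Gamma-v(\Gamma)|\le2\kappa^q\zeta^pA_p/p!+Z(\pi),$$
*where the mean of $Z(\pi)^2$ over $\pi$ is at most $\kappa^{2q}(1+2\zeta A_1)^2D^{-cq}$.*

*Proof.* Put $\ell(x,y)=f(x)f_\varepsilon(y-\zeta F(x))$. Expanding in the covariates,
$$E_\pi\Gamma=\int\sum_{T\subset\{1,\ldots,q\}}\big\langle\ell_T(\cdot,y),\Gamma_{\pi(T)}(\cdot,y)\big\rangle\,dy.$$
Let $v(\Gamma)$ be the term $T=\varnothing$.

For the terms with $1\le|T|\le cq$, expand $f_\varepsilon(y-u)$ in $u$ to degree $p-1$. By (6.5), the polynomial part contributes nothing. For $|u|\le\zeta$, the remainder is at most
$$\int_{-\zeta}^{\zeta}\frac{(\zeta-|u'|)^{p-1}}{(p-1)!}\,|f_\varepsilon^{(p)}(y-u')|\,du',$$
whose integral in $y$ is $2\zeta^pA_p/p!$. Since $f\le\kappa^q$ and $\|\Gamma(\cdot,y)\|_2\le1$, these terms contribute at most $2\kappa^q\zeta^pA_p/p!$.

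The remaining terms contribute at most
$$Z(\pi)=\int\|\ell(\cdot,y)\|_2\Big(\sum_{|T|>cq}\|\Gamma_{\pi(T)}(\cdot,y)\|_2^2\Big)^{1/2}dy.$$
A given set of more than $cq$ covariates is contained in $\pi$ with probability at most $D^{-cq}$. By Parseval's identity, the inner sum has mean at most $D^{-cq}$ for each $y$. Also,
$$\int\|\ell(\cdot,y)\|_2\,dy\le\kappa^q\int\sup_{|u|\le\zeta}f_\varepsilon(y-u)\,dy\le\kappa^q(1+2\zeta A_1).$$
Minkowski's inequality completes the proof. ∎

### 6.5. Proof of Theorem 2

Take $q=r$ and $\zeta=c''n^{-1/p}$. Choose $c''\le2^{-\alpha}$ so small that the first term in Lemma 4 is at most $1/(2n)$. Then $m_\pi(x)=\zeta F(x_\pi)$ satisfies A2.

Fix the random seed of the procedure, and run it with the answers $v(\Gamma)$. Its queries and its output $\hat m$ do not depend on $\pi$. By Lemma 4 and Chebyshev's inequality, a given answer is invalid for $P_\pi$ with probability at most
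$$4n^2\kappa^{2r}(1+2A_1)^2D^{-cr}.$$
For small $c'$, all answers are therefore valid with probability at least $3/4$ over $\pi$. The oracle returns $v(\Gamma)$ whenever this is valid.

If $\pi$ and $\pi'$ are disjoint, then
$$\|m_\pi-m_{\pi'}\|_2^2=2\zeta^2\operatorname{Var}_{\rm unif}F\ge\zeta^2\kappa^{-r}.$$
Each design density is at least $\kappa^{-r}$. So $\hat m$ cannot have loss below $\zeta^2\kappa^{-2r}/4$ under both $P_\pi$ and $P_{\pi'}$. The choices of $\pi$ for which it has such a loss thus intersect pairwise, and they have total probability at most $r/D\le1/4$.

Hence the loss is at least $\zeta^2\kappa^{-2r}/4$ with probability at least $1/2$ over $\pi$. Averaging over the seed and choosing the worst $\pi$ proves the theorem. ∎

### 6.6. Proof of Theorem 3

*Part (a).* Start from $S=\varnothing$, and always take $g=0$. For each dyadic $\tau'\in[\tau/2,1]$, use cubes of side $1/\lceil8r/(w\tau')\rceil$ and all levels $|l|\le1+8/(w\tau')$. Estimate (3.2) at scale $\tau'$ without bias, using (3.3) and the function $\Psi$ of (2.2). If some estimate exceeds $\gamma/2$, add one such covariate to $S$ and repeat. Stop otherwise, or when $|S|=r$.

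By (3.1) and (2.2), the following quantities are all at most $(2^r/\tau)^{C'r}$: the number $1/\gamma$, the supremum of (3.3), and the number of tuples $(S,\tau',l,I,Q)$ with $S\subset R$. By Hoeffding's inequality, $(2^r/\tau)^{C''r}\log(d/\delta)$ observations put all the corresponding estimates within $\gamma/4$ of their targets, with probability at least $1-\delta$.

On this event, Proposition 1(a) shows that only relevant covariates are added. By A2, $m$ changes by at most $w\tau'/8$ when $x_S$ moves within a cube. Proposition 1(b) then shows that a covariate is added as long as $\Delta(S)>\tau$.

Each round, scale, level and covariate needs one pass through the sample and through the pairs $(I,Q)$. This gives the stated cost for large $C$.

*Part (b).* Put $q'=\lceil\sqrt{\log n}\,\rceil$, $q=r-q'$ and $C_2=16/c$, with $c$ from Lemma 3. Then $q\ge r/2$ and $N\ge e^{8\sqrt{\log n}}$. Use the design of Lemma 4, and let $z$ consist of $q'$ covariates outside the groups. Put
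$$M=\lceil8n^{3/q'}\rceil,\qquad\sigma_1=(16q'M\log n)^{-1},\qquad\sigma_0=2^{-q'/2}\sigma_1.$$
For large $n$, we have $\sigma_0^{-1}\le e^{4\sqrt{\log n}}\le\sqrt N$.

Place independent $N(0,\sigma_1^2)$ values at the nodes of the grid of mesh $1/M$ in $[0,1]^{q'}$. Let $g$ be their piecewise multi-affine interpolant, independent of $\pi$, and define
$$m(x)=\frac14F(x_\pi)+\frac1{4q'}\sum_{j\le q'}z_j+g(z).$$

There are at most $n^4$ nodes. With probability tending to one, all the values are at most $\sigma_1\log n$ in absolute value. In that case, every slope in a coordinate $z_j$ lies in $[1/(8q'),3/(8q')]$. All covariates are then pinned with $\Lambda=3$, hence with any larger $\Lambda$, and A2 holds.

Fix $\pi$ and a query $\Gamma$. Changing the value at one node changes $E_{\pi,g}\Gamma$ by at most $2(2/M)^{q'}$. The squares of these bounds sum to at most $4(8/M)^{q'}\le4n^{-3}$. By the bounded differences inequality, $E_{\pi,g}\Gamma$ is within $1/(3n)$ of its mean over $g$, except with probability $2e^{-n/18}$.

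For each $z$, the variable $g(z)$ is a convex combination of at most $2^{q'}$ node values. It is therefore Gaussian with variance at least $\sigma_0^2$, and it has the law of an $N(0,\sigma_0^2)$ variable plus an independent Gaussian remainder. Let $W_z$ be the sum of this remainder, the error $\varepsilon$ and $\sum_jz_j/(4q')$. Put $\tilde\Gamma(x,y)=E\Gamma(x,y+W_z)$.

The mean over $g$ of $E_{\pi,g}\Gamma$ is exactly $E_\pi\tilde\Gamma$ in the model of Lemma 4, with $\zeta=1/4$ and $N(0,\sigma_0^2)$ errors. For these errors, $A_p\le\sqrt{p!}\,\sigma_0^{-p}$, by the Cauchy–Schwarz inequality for Hermite polynomials. With $p=N$, the first term in Lemma 4 is at most
$$2\kappa^q\Big(\frac{\sqrt e}{4\sigma_0\sqrt N}\Big)^N\le2\kappa^q2^{-N}\le\frac1{3n}.$$
For large $n$, we also have $D\ge d^{3/4}$ and
$$P\{Z(\pi)>1/(3n)\}\le9n^2\kappa^{2r}(1+\sigma_0^{-1})^2d^{-3cr/8}\le d^{-cr/4}.$$

Take $c_2=c/5$. Fix the seed, and run the procedure with the answers $v(\tilde\Gamma)$. Its queries and its output $\hat S$ depend on neither $\pi$ nor $g$. The probability that some answer is invalid is at most
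$$d^{cr/5}\big(d^{-cr/4}+2e^{-n/18}\big),$$
which tends to zero because $n\le d\le n^a$ and $1\le r\le\log n$.

Since $\operatorname{Var}_fF=1/2$, we have $\operatorname{osc}F\ge\sqrt2$. So a $1/4$-selection has at most $r$ elements and must meet $\pi$. For a fixed $\hat S$, this has probability at most $r/D\to0$.

Thus, with probability tending to one over $\pi$, $g$ and the seed, the model satisfies A1–A3, the answers are valid, and the procedure fails. Some fixed pair $(\pi,g)$ therefore has the stated property. ∎

## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7** 567–583.

Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014). Learning sparse polynomial functions. In *Proc. SODA*.

Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. In *Proc. COLT*.

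Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40** 2667–2696.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*.

Diakonikolas, I., Kane, D. M. and Sun, Y. (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. arXiv:2206.04589.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Giordano, F., Lahiri, S. N. and Parrella, M. L. (2020). GRID: A variable selection and structure discovery method for high dimensional nonparametric regression. *Ann. Statist.* **48** 1848–1874.

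Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* **109** 1285–1301.

Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. In *Proc. FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

Kocaoglu, M., Shanmugam, K., Dimakis, A. G. and Klivans, A. (2014). Sparse polynomial learning and graph sketching. arXiv:1402.3902.

Lafferty, J. and Wasserman, L. (2008). Rodeo: Sparse, greedy nonparametric regression. *Ann. Statist.* **36** 28–63.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21** 169–184.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

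Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *Ann. Statist.* **44** 2624–2660.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* **43** 652–674.
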